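# A finite-sample Wilks phenomenon for additive models fitted by simplified smooth backfitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized likelihood ratio (GLR) and loss function (LF) statistics for a component of an additive model have limiting null distributions that are free of nuisance parameters. We show that, for normal errors and simplified smooth backfitting, this Wilks phenomenon has a finite-sample counterpart. A critical value obtained from three traces and an $F$ table controls the level for every design and all bandwidths, and is asymptotically exact. At the 5% level, 50 residual degrees of freedom suffice. An explicit bias correction makes the guarantee uniform over nuisance components with bounded derivatives. The results hold for any two nested symmetric shrinking smoothers. The main difficulty is that the difference of the residual sums of squares is an indefinite quadratic form, dependent on the form that standardizes it. We prove a tail comparison for such ratios. For large degrees of freedom it covers every level below $\Phi(-1)=0.1587$, and this constant cannot be improved.

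*Keywords:* Additive model, Generalized likelihood ratio, Loss function, Indefinite quadratic form, Wilks phenomenon

## 1 Introduction

An additive model describes a regression surface by univariate functions,

$$Y_i=m_0+\sum_{j=1}^d m_j(X_{ij})+\epsilon_i,\qquad i=1,\dots,n. \tag{1}$$

Simplified smooth backfitting (Huang and Yu, 2019) fits (1) by backfitting with the symmetric local polynomial smoother of Huang and Chen (2008).

A basic hypothesis in (1) is $H_0:m_d=0$, with the other components unspecified. Fan and Jiang (2005) tested it with the GLR statistic of Fan, Zhang and Zhang (2001). Chatla (2022) studied this statistic, and the LF statistic of Hong and Lee (2013), under simplified smooth backfitting. He obtained rescaled chi-squared limits free of nuisance parameters, and also proposed $F$ tests with traces as degrees of freedom. These results require regular design densities and vanishing bandwidths. In his numerical work, critical values come from the bootstrap.

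We ask whether the symmetry of the smoother gives more. *Is there a critical value, depending on the design only through a few traces, that is valid in finite samples for every design and loses nothing in the limit?*

Earlier work does not settle this. The $F$ calibrations of Cleveland and Devlin (1988) and Hastie and Tibshirani (1990) are approximations. The exact tests of Baraud, Huet and Laurent (2003) use orthogonal projections. When the null fit is unbiased, the distribution for a given design can be computed from a full spectrum (Imhof, 1961), but this gives no bound across designs and does not cover a nonparametric null.

The closest work concerns tails of weighted gamma sums. Bock et al. (1987) and Székely and Bakirov (2003) treat nonnegative weights. Hallman (2024) compares a single indefinite form with a gamma variable beyond a threshold whose location he conjectures. From these papers we take the method of perturbing the weights and the role of inflection points.

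Our contributions are the following.

- Theorem 1 bounds the tail of an indefinite form by an $F$ tail, beyond an explicit threshold.
- Theorem 2 combines this bound with a trace inequality for nested smoothers. It gives GLR and LF tests whose level holds in finite samples under the nonparametric null.
- Theorem 3 describes the levels covered and shows that their limiting range is sharp.
- Theorem 4 shows that the tests are asymptotically exact and lose no local power.

Section 2 describes the fits and Section 3 the tests. Section 4 states the results, Section 5 illustrates them, and Section 6 concludes. All proofs are in the Supplementary Material.

## 2 Simplified Smooth Backfitting

### 2.1 Smoother Matrix

The covariates are arbitrary fixed points of $[0,1]^d$. For a random design, all statements are conditional on it. We write $A\preceq A'$ if $A'-A$ is nonnegative definite.

Let $K_h(z,x)\ge0$ be a boundary corrected kernel, so that $\int_0^1K_h(z,x)\,dz=1$. The smoother for covariate $j$, with degree $p_j$ and bandwidth $h_j$, is the symmetric matrix $S_j$ defined by

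$$y^T(I-S_j)y=\int_0^1\min_{\deg\pi\le p_j}\sum_{i=1}^n\{y_i-\pi(X_{ij})\}^2K_{h_j}(z,X_{ij})\,dz. \tag{2}$$

Chatla denotes it by $H^*_{p_j,j}$. Taking $\pi=0$ shows that $0\preceq S_j\preceq I$. For the intercept, put $S_0=\mathbf 1\mathbf 1^T/n$.

### 2.2 Estimation

For an index set $\mathcal J$, backfitting solves

$$g_j=S_j\Big(y-\sum_{l\in\mathcal J\setminus\{j\}}g_l\Big),\qquad j\in\mathcal J. \tag{3}$$

Let $R_0y$ and $R_1y$ be the residual vectors for $\mathcal J=\{0,\dots,d-1\}$ and $\mathcal J=\{0,\dots,d\}$. By Lemma 1, they are well defined even under exact concurvity, the two matrices are symmetric, and

$$0\preceq R_1\preceq R_0\preceq I. \tag{4}$$

Let $\mu=\mathbb Ey$. If $H_0$ holds and $\sup|m_j^{(p_j+1)}|\le L_j$ for $1\le j<d$, the same lemma gives $\mu^TR_0\mu\le B^2$ with

$$B=\sum_{j=1}^{d-1}\frac{L_j}{(p_j+1)!}\Big\{\sum_{i=1}^n\int_0^1(X_{ij}-z)^{2p_j+2}K_{h_j}(z,X_{ij})\,dz\Big\}^{1/2}. \tag{5}$$

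For a kernel supported on $[-1,1]$, the quantity in braces is at most $nh_j^{2p_j+2}$.

## 3 Proposed Tests

### 3.1 The GLR and LF Statistics

Put $D=R_1^2$ and

$$N=R_0^2-R_1^2\ \ \text{(GLR)},\qquad N=(R_0-R_1)^2\ \ \text{(LF)}.$$

In either case, define

$$T=\frac{y^TNy}{y^TDy},\qquad a=\operatorname{tr}N,\quad v=\operatorname{tr}N^2,\quad b=\operatorname{tr}D.$$

The GLR statistic is $\frac n2\log(1+T)$, and the LF statistic with quadratic loss is $nT$. Chatla's statistics $F_\lambda$ and $F_q$ are $F=bT/a$. He works with expansions of these matrices, whereas we use the exact ones.

Squaring does not preserve the order (4). For the GLR statistic, $N$ can therefore have negative eigenvalues, which means that adding a component can increase the residual sum of squares. Moreover, $N$ and $D$ need not commute.

### 3.2 The Critical Value

For real $k>0$ and $b>4$, let $c_0=c_0(k,b)$ be the unique positive root of

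$$c(b-2)-(k+2)=\{2(k+2)+2c^2(b-2)\}^{1/2}. \tag{6}$$

The left side exceeds the right side exactly when $c>c_0$. With $P=k/2+1$ and $Q=b/2-1$,

$$\frac{c_0}{1+c_0}=\frac{P+\{PQ/(P+Q-1)\}^{1/2}}{P+Q}. \tag{7}$$

Define $\alpha_0(k,b)=\Pr(\chi^2_k>c_0\chi^2_b)$. Chi-squared variables appearing in one expression are always independent.

Fix a level $\alpha$, let $F_{k,b}(\alpha)$ be the upper $\alpha$ point of $F_{k,b}$, and set

$$c_k=\frac kbF_{k,b}(\alpha),\qquad t_k=c_k+\frac{a-k}{b}.$$

We call $k$ *admissible* for $(a,v,b)$ if

$$k+bc_k^2\ge v+bt_k^2\qquad\text{and}\qquad\alpha<\alpha_0(k,b). \tag{8}$$

For an admissible $k$, the proposed test rejects when $T>t_k$, that is, when

$$F>1+\frac ka\{F_{k,b}(\alpha)-1\}. \tag{9}$$

### 3.3 Correction for the Nuisance Components

When the null fit is biased, we allow for its worst-case bias, in the spirit of Armstrong and Kolesár (2020). Choose $\theta>0$. Let $t$ be the critical value $t_k$ for an admissible $k$, both computed with $(a,v)$ replaced by

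$$a_\theta=\frac{a+\theta}{1+\theta},\qquad v_\theta=\frac{v+\theta}{1+\theta}.$$

Put $s=(1+\theta)t$. The corrected test rejects when

$$y^TNy>s\,y^TDy+B^2\{1+(1+s)^2/\theta\}. \tag{10}$$

Neither test uses the error variance.

## 4 Main Results

We use two assumptions. The results apply to both choices of $N$.

**(A1)** $y\sim\mathcal N(\mu,\sigma^2I)$, with $\sigma>0$ unknown.

**(A2)** $R_0$ and $R_1$ are symmetric, do not depend on $y$, and satisfy (4). Also $a>0$ and $b>4$.

Nested fits by smoothing splines, penalized splines or ridge regression with fixed penalties also satisfy (4).

### 4.1 Null Distributions of GLR and LF Tests

For $r>0$, let $g_r(x)=x^2$ if $x\ge-r$, and $g_r(x)=-2rx-r^2$ if $x<-r$.

**Theorem 1** (Tail comparison). *Let $k>0$, $b>4$ and $c>c_0(k,b)$. Let $M$ be a symmetric matrix such that*

$$-(1+c)I\preceq M\preceq I,\qquad\operatorname{tr}M=k-cb,\qquad\operatorname{tr}g_r(M)\le k+b\,g_r(-c)\ \text{ for all }r>0.$$

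*Then, for a standard normal vector $\zeta$,*

$$\Pr(\zeta^TM\zeta>0)\le\Pr(\chi^2_k>c\chi^2_b).$$

*Remark 1.* Equality holds for $M=\operatorname{diag}(I_k,-cI_b)$. If $b\to\infty$ and $cb\to x$, then (6) becomes $x=k+2+\sqrt{2k+4}$. This is the threshold in Conjecture 4 of Hallman (2024), which concerns a form without a random denominator.

**Theorem 2** (Finite-sample level). *Suppose that (A1) and (A2) hold.*

*(i) If $R_0\mu=0$, the test (9) rejects with probability at most $\alpha$.*

*(ii) If $\mu^TR_0\mu\le B^2$, the test (10) rejects with probability at most $\alpha$. In particular, with $B$ from (5), it has level $\alpha$ under $H_0$ for every design, all bandwidths, and all nuisance components with $\sup|m_j^{(p_j+1)}|\le L_j$.*

*(iii) We always have $v\le a$. Hence every $k\ge a$ satisfies the first condition in (8).*

*Remark 2.* With $k=a$, the rule (9) refers $F$ to $F_{a,b}$. Chatla's two $F$ tests, and the approximate $F$ test of Hastie and Tibshirani (1990) for fits satisfying (4), are therefore conservative whenever $R_0\mu=0$ and $\alpha<\alpha_0(a,b)$.

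The next theorem deals with the second condition in (8).

**Theorem 3** (Range of levels).

*(i) The function $\alpha_0(k,b)$ is nondecreasing in $k$. It exceeds $0.05$ if $k\ge6$ and $b\ge50$, and exceeds $0.01$ if $k\ge1$ and $b\ge12$. It tends to $\Phi(-1)$ as $\min(k,b)\to\infty$.*

*(ii) For every $\alpha\in(\Phi(-1),1/2]$, there are matrices satisfying (A2), with $a$ and $b$ arbitrarily large, such that the GLR statistic has $\Pr\{F>F_{a,b}(\alpha)\}>\alpha$ under (A1) with $\mu=0$.*

Thus $k=\max(a,6)$ is admissible at the 5% level whenever $b\ge50$. By part (ii), no function with a limit above $\Phi(-1)$ can replace $\alpha_0$ under (A2).

### 4.2 Power of GLR and LF Tests

Let $z_\alpha$ be the upper $\alpha$ point of the standard normal distribution.

**Theorem 4** (Asymptotic exactness). *Fix $\alpha<\Phi(-1)$. Consider a sequence of problems satisfying (A1) and (A2), with $v\to\infty$ and $a^2/(bv)\to0$. Let $k$ be the smallest admissible integer. For the test (10), suppose also that $\theta\to0$ and $B^2=o(\theta\sigma^2\sqrt v)$. If*

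$$\mu^TR_0\mu=O(\sigma^2\sqrt v)\qquad\text{and}\qquad\frac{\mu^TN\mu}{\sigma^2\sqrt{2v}}\to\Delta,$$

*then each test rejects with probability tending to $\Phi(\Delta-z_\alpha)$. Under the respective null hypotheses of Theorem 2, the limit is $\alpha$.*

*Remark 3.* This is the local power of the asymptotic Wilks calibration. In the setting of Chatla (2022), $a$ and $v$ have order $1/h_d$ and $b\sim n$, so the trace conditions hold. For a compactly supported kernel, a suitable $\theta$ then exists if $nh_j^{2p_j+2}h_d^{1/2}\to0$ for $j<d$. This undersmoothing is used only for exactness.

*Remark 4.* Exactness requires choosing $k$ near $v$. With $k=a$ and $v/a\to\gamma>0$, the same proof gives the limiting size $1-\Phi(z_\alpha/\sqrt\gamma)$. For the LF statistic with a Gaussian kernel and $p_d=0$, Chatla's formulas give $\gamma=2^{-1/2}$. A nominal 5% test then has limiting size about 2.5%.

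## 5 Numerical Illustration

The condition $\alpha<\alpha_0(k,b)$ says that $F_{k,b}(\alpha)$ exceeds $bc_0/k$. Table 1 compares these quantities, using (7) and standard $F$ tables.

**Table 1.** Threshold and $F$ quantiles for $b=120$.

| $k$ | 1 | 2 | 5 | 10 | 20 |
|---|---|---|---|---|---|
| $bc_0/k$ | 5.65 | 3.54 | 2.24 | 1.77 | 1.51 |
| $F_{k,b}(0.05)$ | 3.92 | 3.07 | 2.29 | 1.91 | 1.66 |
| $F_{k,b}(0.01)$ | 6.85 | 4.79 | 3.17 | 2.47 | 2.03 |

Suppose that $(a,v,b)=(12,8.5,120)$ and $\alpha=0.05$. For $k=10$ we have $c_k=0.159$ and $t_k=0.176$. The first condition in (8) reads $13.04\ge12.21$, and the second holds by Table 1. The test (9) rejects when $F>1.76$, whereas the $F_{12,120}$ critical value is $1.83$.

## 6 Summary and Conclusions

For nested symmetric fits, three traces are enough to bound the null tails of the GLR and LF statistics. The resulting tests hold their level without assumptions on the design and agree with the Wilks calibration in the limit.

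The results assume normal errors, quadratic loss, and bandwidths chosen without using the response. The bias correction needs bounds on derivatives of the nuisance components. We have shown that $\alpha_0(k,b)$ is sharp in the limit over the class (A2), but not that it is best possible for finite $k$ and $b$.

# Supplementary Material

## S1 Required Lemmas

The first lemma uses the penalized least squares form of backfitting due to Buja, Hastie and Tibshirani (1989).

**Lemma 1.** *The equations (3) are solvable. Their residual is unique and equals $R(\mathcal J)y$, where $R(\mathcal J)$ is symmetric, lies between $0$ and $I$, and decreases as $\mathcal J$ grows. Moreover, $\mu^TR_0\mu\le B^2$ under the conditions stated for (5).*

*Proof.* Let $S_j^+$ be the pseudoinverse. Over $g_j\in\operatorname{range}(S_j)$, minimize

$$\|r\|^2+\sum_{j\in\mathcal J}g_j^T(S_j^+-I)g_j,\qquad r=y-\sum_{j\in\mathcal J}g_j.$$

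This is a nonnegative convex quadratic, and its stationarity equations are (3). It is strictly convex in $r$, so the minimizing $r$ is unique and linear in $y$. For a second response $y'$, stationarity gives

$$y'^Tr=r'^Tr+\sum_j g_j'^T(S_j^+-I)g_j.$$

Hence $R(\mathcal J)$ is symmetric and the minimum equals $y^TR(\mathcal J)y$. The minimum lies in $[0,\|y\|^2]$ and decreases as $\mathcal J$ grows.

In particular, $R_0\preceq R(\{j\})=I-S_j$ for $j<d$. Write $\mathbf m_j=(m_j(X_{ij}))_{i\le n}$. The triangle inequality gives

$$(\mu^TR_0\mu)^{1/2}\le\sum_{j=1}^{d-1}\{\mathbf m_j^T(I-S_j)\mathbf m_j\}^{1/2}.$$

Taking $\pi$ in (2) to be the Taylor polynomial of $m_j$ at $z$ bounds the right side by $B$. ∎

**Lemma 2.** *Under (4), both choices of $N$ satisfy the following for every $s\ge0$.*

*(a) $N\preceq I$, $\operatorname{tr}(ND)\ge0$ and $\operatorname{tr}N^2\le\operatorname{tr}N$.*

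*(b) $N-sD\succeq-\max(1,s)I$.*

*(c) $-(1+s)R_0\preceq N-sD\preceq R_0$.*

*Proof.* Put $E=R_0-R_1$. In both cases $-D\preceq N\preceq R_0$ and $D\preceq R_1\preceq R_0$. This gives (c) and $N\preceq I$. For $N=E^2$, the remaining claims follow from $0\preceq N\preceq I$.

Let $N=R_0^2-R_1^2$. Then $\operatorname{tr}(ND)=\operatorname{tr}(E^2R_1^2)+2\operatorname{tr}(ER_1^3)\ge0$.

With $U=R_0+R_1$, we have $N=(UE+EU)/2$ and $0\preceq U\preceq2I-E$. The latter implies $U(2I-E)^{-1}U\preceq U$. In a basis where $E=\operatorname{diag}(e_i)$, it follows that

$$\operatorname{tr}N=\sum_ie_iU_{ii}\ge\frac12\sum_{i,j}\Big(\frac{e_i}{2-e_j}+\frac{e_j}{2-e_i}\Big)U_{ij}^2\ge\frac14\sum_{i,j}(e_i+e_j)^2U_{ij}^2=\operatorname{tr}N^2.$$

The second inequality uses Cauchy–Schwarz and

$$e_i(2-e_j)+e_j(2-e_i)=2-2(1-e_i)(1-e_j)\le2.$$

For (b), take a unit vector $x$, and put $r=x^TR_1x\in[0,1]$ and $s'=\max(1,s)$. Since $x^TR_0^2x\ge r^2$ and $x^TDx\le r$,

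$$x^T(N-sD)x\ge r^2-(1+s')r=(1-r)(s'-r)-s'\ge-s'.\qquad∎$$

**Lemma 3.** *Let $N$ be any symmetric matrix with $\operatorname{tr}N^2\le v$ and $\operatorname{tr}(ND)\ge0$, where $0\preceq D\preceq I$ and $\operatorname{tr}D=b$. Then, for $r,t>0$,*

$$\operatorname{tr}g_r(N-tD)\le v+b\,g_r(-t).$$

*Proof.* Put $M=N-tD$ and $\rho=\min(r,t)$, and define $Y=\max(M,-r)$ spectrally. Then $g_r(M)=2YM-Y^2$ and $Y\succeq-rI$. Therefore

$$\begin{aligned}\operatorname{tr}g_r(M)&=\operatorname{tr}\{2Y(N-\rho D)-Y^2\}-2(t-\rho)\operatorname{tr}(YD)\\&\le\operatorname{tr}(N-\rho D)^2+2r(t-\rho)b\\&\le v+b\{\rho^2+2r(t-\rho)\}=v+b\,g_r(-t).\qquad∎\end{aligned}$$

We also use two published results.

**(F1)** (Kwaśnicki, 2020, Corollary 1.2.) Suppose that an infinitely divisible law has a smooth density $f$ and a Lévy density $\nu$ such that $x\nu(x)$ and $x\nu(-x)$ are completely monotone on $(0,\infty)$. A Gaussian component is allowed. Then $f^{(j)}$ changes sign exactly $j$ times, for every $j$.

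**(F2)** (Pólya and Szegő, 1976, Part V, Problem 80.) If a bounded continuous function on $(0,\infty)$ is not identically zero and changes sign at most $j$ times, then its Laplace transform has at most $j$ positive zeros.

Below, $\Gamma_s$ is a gamma variable with shape $s$ and scale 1, and variables in one sum are independent. Suppose that $X$ has density $f$, and write $\mathbb Ee^{zX}=e^{\Lambda(z)}$ for $z=i\xi$. Multiplying $e^\Lambda$ by $z$, by $(1-\lambda z)^{-1}$ or by $\Lambda'(z)$ turns $f$ into $-f'$, the density of $X+\lambda\Gamma_1$, or $xf(x)$, respectively. A perturbation $\dot\Lambda$ of $\Lambda$ changes $\Pr(X>x)$ at the rate

$$\frac1{2\pi}\int_{\mathbb R}z^{-1}\dot\Lambda(z)\,e^{\Lambda(z)-zx}\,d\xi. \tag{S1}$$

In each use, this follows from Fourier inversion and dominated convergence.

## S2 Proofs of the Theorems

### Proof of Theorem 1

Put $\kappa=k/2$, $\beta=b/2$ and $u=c\beta-\kappa$. The condition $c>c_0$ reads

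$$u-1-c>\{\kappa+1+c^2(\beta-1)\}^{1/2}. \tag{S2}$$

Since $\beta>2$, it implies $u>1+2c$.

We maximize the tail probability over a compact convex set of spectral measures and identify the maximizer.

**Step 1: the extremal problem.** Let

$$\ell(\lambda,z)=\int_0^1\frac{sz^2}{1-s\lambda z}\,ds,$$

which equals $\{-\log(1-\lambda z)-\lambda z\}/\lambda^2$ for $\lambda\ne0$. Fix $\eta\in(0,1)$. For a finite measure $\omega$ on $[-1-c,1]$, define $X_\omega$ by

$$\Lambda(z)=-uz+\tfrac12\eta^2z^2+\int\ell(\lambda,z)\,\omega(d\lambda).$$

Its law is infinitely divisible, with Lévy density $|x|^{-1}\int_{\lambda x>0}\lambda^{-2}e^{-x/\lambda}\,\omega(d\lambda)$. Its density is positive, analytic and rapidly decreasing with all derivatives. Thus (F1) applies.

Put $h_r(\lambda)=g_r(\lambda)/\lambda^2$, with $h_r(0)=1$. This function is positive and continuous, and equals 1 on $[-r,\infty)$. Let $\Omega$ be the set of measures $\omega$ such that

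$$\int h_r\,d\omega\le\kappa+\beta g_r(-c)\qquad\text{for all }r>0. \tag{S3}$$

Taking $r$ large bounds the total mass by $\kappa+c^2\beta$. Letting $r\downarrow0$ gives $\omega([0,1])\le\kappa$.

The set $\Omega$ is convex and weakly compact. It contains $\omega_M=\frac12\sum_i\lambda_i^2\delta_{\lambda_i}$, where the $\lambda_i$ are the eigenvalues of $M$. The variable $X_{\omega_M}$ is distributed as $\frac12\zeta^TM\zeta+\eta Z$, with $Z$ standard normal.

The continuous functional $\Pr(X_\omega>0)$ attains its maximum on $\Omega$. Fix a maximizer $\omega$, let $f$ be the density of $X_\omega$, and put

$$q=-f',\qquad q_\lambda(x)=\mathbb E\,q(x-\lambda\Gamma_1),\qquad\varphi(\lambda)=q_\lambda(0),\qquad V(\lambda)=2\int_0^1s\,\varphi(s\lambda)\,ds.$$

By (S1), the derivative of the functional in the direction $\omega'-\omega$ is $\frac12\int V\,d(\omega'-\omega)$. Hence

$$\int V\,d\omega'\le\int V\,d\omega\qquad\text{for all }\omega'\in\Omega. \tag{S4}$$

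**Step 2: the last inflection point of $f$ is negative.** By (F1), $f''$ has sign pattern $+,-,+$. So $q$ decreases from 0, increases to its global maximum at some $x^*$, and then decreases strictly to 0. In particular, $q-l$ changes sign at most twice for each $l>0$. We claim that $x^*<0$.

Let $\tilde\omega=\omega+\eta^2\delta_0$. Its total mass $m$ is less than $\kappa+c^2\beta+1$. Since $\Lambda'(z)=-u+\int z(1-\lambda z)^{-1}\,\tilde\omega(d\lambda)$, we have

$$(x+u)f(x)=\int q_\lambda(x)\,\tilde\omega(d\lambda). \tag{S5}$$

Also $q_\lambda+\lambda q_\lambda'=q$. At $x^*$, where $q'=0$, this yields

$$q_\lambda'=-\lambda q_\lambda'',\qquad q_\lambda=q+\lambda^2q_\lambda''.$$

Because $x^*$ maximizes $q$, it follows that $q_\lambda''(x^*)\le0$ for all $\lambda$.

Differentiating (S5) twice at $x^*$ gives $-2q=\int q_\lambda''\,d\tilde\omega$. Thus

$$\nu(d\lambda)=-\frac{q_\lambda''(x^*)}{2q(x^*)}\,\tilde\omega(d\lambda)$$

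is a probability measure. With $U=x^*+u$, the identity (S5) and its first derivative at $x^*$ become

$$Uf=q\Big(m-2\int\lambda^2\,d\nu\Big),\qquad f=q\Big(U+2\int\lambda\,d\nu\Big).$$

Eliminating $f$ gives

$$\int\{(U+\lambda)^2+\lambda^2\}\,\nu(d\lambda)=m. \tag{S6}$$

Suppose that $x^*\ge0$, so that $U\ge u$. On $[-1-c,-c]$, the integrand is at least $(u-1-c)^2+c^2$, which exceeds $\kappa+c^2\beta+1$ by (S2). On $[-c,1]$, the integrand is increasing because $U>2c$. This contradicts (S6), and the claim follows.

**Step 3: $V$ has a unique maximizer on $[0,1]$.** By Step 2, $q(-y)>q(0)>0$ for small $y>0$. The first nonzero derivative at 0 of the analytic function $q(-y)-q(0)$ is therefore positive. The same is then true of $\varphi-q(0)$ and $V-q(0)$. Hence $l=\max_{[0,1]}V$ exceeds $V(0)=q(0)$.

For $\lambda>0$,

$$\varphi(\lambda)-l=\lambda^{-1}\int_0^\infty\{q(-y)-l\}e^{-y/\lambda}\,dy,$$

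so $\varphi-l$ has at most two positive zeros by (F2). Let $G(\lambda)=\lambda^2\{V(\lambda)-l\}$. Then $G\le0$ on $[0,1]$, $G(0)=0$, and $G'=2\lambda(\varphi-l)$.

Two maximizers $\lambda_1<\lambda_2$ would give three zeros of $\varphi-l$: one in $(0,\lambda_1)$, one at $\lambda_1$, and one in $(\lambda_1,\lambda_2)$. So the maximizer $\lambda^*\in(0,1]$ is unique. If it is interior, then $G'(\lambda^*)=0\ge G''(\lambda^*)$. Thus

$$\lambda^*<1\quad\Longrightarrow\quad\varphi'(\lambda^*)=\mathbb Ef''(-\lambda^*\Gamma_2)\le0. \tag{S7}$$

**Step 4: $\omega$ has two atoms.** We have $(\lambda^2V)''=2(\lambda\varphi)'=2\,\mathbb Eq(-\lambda\Gamma_2)$. By Step 2, the function $r\mapsto\mathbb Eq(r\Gamma_2)$ decreases strictly on $[0,\infty)$ from $q(0)$ to 0. It therefore equals $\pi((r,\infty))$ for a finite measure $\pi$ with full support on $(0,\infty)$.

Since $g_r''(\lambda)=2\cdot1\{\lambda>-r\}$, integrating twice from 0 shows that $V=\int h_r\,\pi(dr)$ on $(-\infty,0]$. Consequently,

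$$V(\lambda)=\int h_r(\lambda)\,\pi(dr)+W(\lambda),\qquad W(\lambda)=\{V(\lambda)-V(0)\}1\{\lambda>0\}.$$

The measure $\omega^*=\kappa\delta_{\lambda^*}+c^2\beta\,\delta_{-c}$ satisfies (S3) with equality. Therefore

$$\int h_r\,d\omega\le\int h_r\,d\omega^*\ \text{ for all }r,\qquad\int W\,d\omega\le\kappa W(\lambda^*)=\int W\,d\omega^*.$$

By (S4) and continuity in $r$, all of these are equalities.

The equality for $W$, together with Step 3, shows that $\omega=\kappa\delta_{\lambda^*}$ on $[0,1]$. The equalities for $h_r$ show that $\omega$ and $\omega^*$ have the same mass. They then give the same value of $\int_{\lambda<-r}(\lambda+r)^2\lambda^{-2}\,d\omega$ for every $r>0$. Differentiating twice in $r$ identifies the two measures on the negative axis. Hence $\omega=\omega^*$.

**Step 5: $\lambda^*=1$ for all small $\eta$.** Otherwise, there is a sequence $\eta\to0$ along which $\lambda^*<1$ and $\lambda^*\to\lambda\in[0,1]$. The variables $X_{\omega^*}+\lambda^*\Gamma_2$ then converge in law to a variable $Y$ with

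$$\Lambda_Y'(z)=\kappa+\frac{\kappa z+2\lambda}{1-\lambda z}-\frac{c\beta}{1+cz}. \tag{S8}$$

Their positive gamma part has shape at least $\kappa+2$ and variance at least $\kappa$. Since $(1+x/s)^s$ increases in $s$, their characteristic functions are bounded in modulus by

$$\{1+\kappa\xi^2/(\kappa+2)\}^{-(\kappa+2)/2}(1+c^2\xi^2)^{-\beta/2}.$$

As $\kappa+2+\beta>4$, the density $p$ of $Y$ is $C^3$, and $p$ and $p'$ vanish at infinity. It is positive everywhere. By (S7) and dominated convergence, $p''(0)\le0$.

Multiply (S8) by $(1-\lambda z)(1+cz)e^{\Lambda_Y}$ and invert. The result is

$$Ap+\{w^2+(\lambda-c)A\}p'=Cp'', \tag{S9}$$

where

$$A(x)=x+c(\beta-1)-\kappa-\lambda,\qquad w^2=\kappa+\lambda^2+c^2(\beta-1),\qquad C(x)=c\{\lambda x+\kappa(1-\lambda)\}.$$

For $x\ge0$ we have $C\ge0$, and $A>w>0$ by (S2).

First, $p'<0$ on $[0,\infty)$. Indeed, if $p'(x_0)\ge0$ for some $x_0\ge0$, then $p$ attains its maximum over $[x_0,\infty)$ at a point where $p'=0$ and $p''\le0$. There (S9) gives $Ap\le0$, which is impossible.

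Next, since $p''(0)\le0$, the function $p'$ attains its minimum over $[0,\infty)$ at a point where $p''=0$ and $p'''\ge0$. At that point, (S9) and its derivative give

$$Ap=\{w^2+(\lambda-c)A\}|p'|,\qquad p-(A+\lambda-c)|p'|=Cp'''\ge0.$$

Together these imply $w^2\ge A^2$, a contradiction.

**Conclusion.** For all small $\eta$,

$$\Pr(\tfrac12\zeta^TM\zeta+\eta Z>0)\le\Pr(\Gamma_\kappa-c\Gamma_\beta+\eta Z>0).$$

Letting $\eta\to0$ proves the theorem. ∎

### Proof of Theorem 2

Lemma 2(a) gives $v\le a$. Also $bt_k=bc_k+a-k$. For $k\ge a$ we have $t_k\le c_k$, and at the levels allowed by (8) we have $bc_k>k$, so $t_k>0$. The first condition in (8) follows, which proves (iii).

For (ii), write $c=c_k$ and $M=N-sD$. Since $c>c_0$, we have $bc>k$ and $t>0$. Lemma 2(c) gives $\mu^TM\mu\le B^2$ and, by polarization, $\|M\mu\|\le(1+s)B$.

Choose a unit vector $e$ with $M\mu=\|M\mu\|e$. With $\epsilon=y-\mu$,

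$$y^TMy=\epsilon^TM\epsilon+2\|M\mu\|e^T\epsilon+\mu^TM\mu\le\epsilon^T(M+\theta ee^T)\epsilon+B^2\{1+(1+s)^2/\theta\}.$$

Rejection therefore implies $\epsilon^TM'\epsilon>0$, where

$$M'=N'-tD,\qquad N'=\frac{N+\theta ee^T}{1+\theta}.$$

We check the three hypotheses of Theorem 1 for $M'$.

*Trace.* We have $\operatorname{tr}M'=a_\theta-tb=k-cb$.

*Spectrum.* By (8), $t^2\le c^2+k/b<c^2+c$, so $t<c+1$. Lemma 2 then gives $-(1+c)I\preceq-\max(1,t)I\preceq M'\preceq I$.

*The functions $g_r$.* We have $\operatorname{tr}(N'D)\ge0$ by Lemma 2(a), and $\operatorname{tr}N'^2\le v_\theta$ by convexity. Lemma 3 gives

$$\operatorname{tr}g_r(M')\le v_\theta+b\,g_r(-t).$$

If $t\ge c$, then $g_r(-t)-g_r(-c)\le t^2-c^2$, so (8) bounds the right side by $k+b\,g_r(-c)$. If $t<c$, the same bound holds because $k>a_\theta\ge v_\theta$.

Theorem 1 now bounds the rejection probability by $\Pr(\chi_k^2>c\chi_b^2)=\alpha$.

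For (i), Lemma 2(c) gives $M\mu=0$, and the same argument applies with $\theta=0$. ∎

### Proof of Theorem 3

**Part (i).** Let $\kappa=k/2$, $\beta=b/2$, $c=c_0$, $m=P+Q=\kappa+\beta$ and $w=cQ-P$. Equation (6) reads $w^2=P+c^2Q$. It follows that

$$Q(1+c)=m+w,\qquad c(m+w)=w(w+1),\qquad\frac{m-1}{1+c}\,\frac{dc}{d\kappa}=1+\frac1{2w}.$$

Let $f$ be the density of $X=\Gamma_\kappa-c\Gamma_\beta$, which is $C^1$. Put $\varphi(\lambda)=-\mathbb Ef'(-\lambda\Gamma_1)$, so that $\mathbb Ef(-\lambda\Gamma_1)=f(0)+\lambda\varphi(\lambda)$. By (S1),

$$\partial_\kappa\Pr(X>0)=f(0)+\int_0^1\lambda\varphi(\lambda)\,d\lambda.$$

The product of the densities of $\Gamma_\kappa$ and $c\Gamma_\beta$ is $f(0)$ times the gamma density with shape $m-1$ and rate $(1+c)/c$. The moments of this density give

$$-\frac{\partial_c\Pr(X>0)}{f(0)}=\frac{m-1}{1+c},\qquad\frac{\varphi(0)}{f(0)}=\frac{w+2}{c(m-2)}>\frac1w,\qquad\frac{\varphi(1)}{f(0)}=\frac{cQ}{\kappa w}>\frac1w.$$

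With $l=f(0)/w$, we obtain

$$\frac{d\alpha_0}{d\kappa}=\int_0^1\lambda\{\varphi(\lambda)-l\}\,d\lambda.$$

As in Step 2 above, $-f'-l$ changes sign at most twice: add $\eta Z$, apply (F1), and let $\eta\to0$. By (F2), $\varphi-l$ has at most two positive zeros. It is positive at 0 and at 1 and tends to $-l$ at infinity, so it is nonnegative on $[0,1]$. This proves monotonicity in $k$.

By (7), $\alpha_0\ge\Pr(\mathsf B>\tau)$, where $\mathsf B\sim\mathrm{Beta}(\kappa,\beta)$ and $\tau=(P+\sqrt P)/m$. For $k=6$ and $\beta>3$, this probability is

$$\Big(\frac{\beta-3}{\beta+3}\Big)^\beta\Big\{1+\frac{6\beta}{\beta+3}+\frac{18\beta(\beta+1)}{(\beta+3)^2}\Big\}.$$

Both factors increase in $\beta$, and the product exceeds $0.051$ at $\beta=25$.

For $k=1$, the variable $-b\log(1-\mathsf B)$ has density proportional to $(1-e^{-x/b})^{-1/2}e^{-x/2}$. Its likelihood ratio with respect to $\chi_1^2$ is increasing. Hence, for $b\ge12$,

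$$\alpha_0\ge\Pr\Big\{\chi_1^2>b\log\frac{b+1}{b-2-\sqrt6}\Big\}.$$

The threshold decreases in $b$, because its power series in $1/b$ has positive coefficients. At $b=12$ it is below $6.53$, while the 1% point of $\chi_1^2$ exceeds $6.63$.

Finally, as $\min(k,b)\to\infty$, the standardized $X$ is asymptotically normal. By (6), $-\mathbb EX/\sqrt{\operatorname{var}X}\to1$. Thus $\alpha_0\to\Phi(-1)$.

**Part (ii).** For $\rho\in(0,1)$ and small $s\ge0$, start with the $2\times2$ blocks

$$R_0=\operatorname{diag}(1,\rho),\qquad R_1=xx^T,\qquad x=\big(\sqrt s,\sqrt{\rho(1-s)}\big)^T.$$

They satisfy (4) because $x^TR_0^{-1}x=1$. Up to $O(s^2)$, the matrix $R_0^2-R_1^2$ has trace $1-2\rho(1-\rho)s$ and determinant $-\rho(1-\rho)^2s$. To the same order, its eigenvalues are

$$1-\rho(1-\rho^2)s\qquad\text{and}\qquad-\rho(1-\rho)^2s.$$

Append $j-1$ coordinates on which $(R_0,R_1)=(1,0)$, and $L$ coordinates on which $(R_0,R_1)=(1,1)$. As $L\to\infty$, the rejection probability tends to

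$$\Pi(s)=\Pr(\tfrac12\zeta^TN\zeta>x_s),$$

where $x_s$ is the upper $\alpha$ point of $\Gamma_{a/2}$. Clearly $\Pi(0)=\alpha$.

Let $f$ be the density of $\Gamma_{j/2}$, and put $\psi(\lambda)=\mathbb Ef(x_0-\lambda\Gamma_1)$. Apply (S1) to $\Pi(s)-\Pr(\Gamma_{a/2}>x_s)$. The contributions of $dx_s/ds$ cancel at $s=0$, leaving

$$\Pi'(0)=\frac{\rho(1-\rho)}2\Big\{2\int_0^1\psi(\lambda)\,d\lambda-(1+\rho)\psi(1)-(1-\rho)\psi(0)\Big\}.$$

By Fourier inversion, the second derivative of the standardized gamma density converges uniformly to $\Phi'''$ as $j\to\infty$. Hence, uniformly for $\lambda\in[0,1]$,

$$(j/2)^{3/2}\psi''(\lambda)\to2\Phi'''(z_\alpha).$$

The limit is negative because $|z_\alpha|<1$. For large $j$, the function $\psi$ is therefore strictly concave, and $2\int_0^1\psi>\psi(0)+\psi(1)$.

Thus $\Pi'(0)>0$ for small $\rho$. Choosing $s$ small and then $L$ large makes the rejection probability exceed $\alpha$. ∎

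### Proof of Theorem 4

Take $\sigma=1$ by scaling. Since $v\le a$, the assumptions give $v/b\le a/b\to0$. For $k$ of the order of $v$, the central limit theorem yields

$$bt_k=a+z_\alpha\sqrt{2k}+o(\sqrt v),\qquad bt_k^2=O(a^2/b)=o(v).$$

Together with Theorem 3(i), this shows that $\lceil(1+\varepsilon)v\rceil$ is eventually admissible for every $\varepsilon>0$. Every admissible $k$ is at least $v$, since either $k>a$ or $t_k\ge c_k$. Hence the smallest admissible integer satisfies $k/v\to1$.

The same argument applies to $(a_\theta,v_\theta)$. Writing $s=t_k$ for the test (9), both tests therefore have

$$bs=a+z_\alpha\sqrt{2v}+o(\sqrt v),\qquad bs^2=o(v),\qquad s\to0.$$

With $M=N-sD$,

$$y^TMy=(\epsilon^TN\epsilon-a)+(a-bs)+\mu^TN\mu-s(\epsilon^TD\epsilon-b)+2\mu^TM\epsilon-s\,\mu^TD\mu.$$

The fourth term has variance at most $2bs^2=o(v)$. By Lemma 2(c), the fifth has variance $O(\sqrt v)$. The sixth is $o(\sqrt v)$ because $D\preceq R_0$, and so is the correction in (10).

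The eigenvalues of $N$ lie in $[-1,1]$, so $(\epsilon^TN\epsilon-a)/\sqrt{2v}$ is asymptotically standard normal by Lyapunov's theorem. The rejection probability therefore tends to $\Phi(\Delta-z_\alpha)$.

Under either null hypothesis, $|\mu^TN\mu|\le\mu^TR_0\mu=o(\sqrt v)$, so $\Delta=0$. ∎
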